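# Tight Worst-Case Bounds for Dual-Machine Online Dynamic Power Management with Arbitrary Sleep States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online power-down scheduling of preemptive jobs with hard deadlines, on machines with any number of sleep states and arbitrary transition costs. In the dual-machine model of Chen et al., the input fits on one machine, the online algorithm has two, and the benchmark is the best one-machine schedule. Earlier results for this model assume a single sleep state. We give a deterministic $27/4$-competitive algorithm, and a randomized algorithm that is $2e$-competitive against an oblivious adversary. Neither migrates jobs. Both constants are optimal in the worst case over all systems of states, even for algorithms with more machines and migration. For arbitrary inputs, with unlimited machines and migration, we obtain the ratio $O(1+\log\log(2+m))$ for every system of states, where $m$ is the number of machines that the input requires.

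## 1 Introduction

A processor with nothing to do can stop its clock, empty its caches, or cut its power altogether. Each step saves more energy per second and costs more to undo. With one sleep state, deciding when to use it is the ski-rental problem. With many states and arbitrary transition costs, it is the power-down problem of Augustine, Irani and Swamy [1]. If every job must be served on arrival, this problem is well understood. In the worst case over all systems of states, the optimal competitive ratio (CR) is $4$ for deterministic algorithms [4, 10, 16] and $e$ for randomized ones [2, 15].

Real-time jobs can wait. A job $j=(a_j,d_j,c_j)$ becomes known at its arrival time $a_j$, and needs $c_j>0$ units of preemptive execution before its deadline $d_j$. The scheduler can postpone jobs to create long idle periods, but a postponed job may collide with a later urgent one. Chen, Kao, Lee, Rutter and Wagner [6] therefore introduced the *dual-machine model*. The online algorithm has two machines and may not migrate jobs. The offline optimum has one machine, and the input is promised to fit on it. The promise has a classical description.

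**Lemma 1** (see [8]). *A set of jobs can be scheduled on one machine if and only if $\sum_{j:\,s\le a_j,\ d_j\le t}c_j\le t-s$ for all $s<t$. In that case earliest-deadline-first (EDF) meets every deadline.*

For one sleep state, Chen et al. placed the deterministic CR between $2.06$ and $4$. Liang, Iwama and Liao [14] narrowed this to between $2.1$ and $3$. To our knowledge, no constant bound was known for several sleep states.

**Our Contribution.** We determine the optimal CR of the dual-machine model in the worst case over all systems of states. Randomized ratios are against an oblivious adversary.

| | Deterministic | Randomized |
|---|---|---|
| Jobs served on arrival (known) | $4$ | $e$ |
| Deadlines, dual-machine model (Theorems 3, 4, 6) | $27/4$ | $2e$ |

The upper bounds have no additive constant. The lower bounds allow an additive constant, migration and any number of online machines. They hold for every fixed ratio of idle power to busy power. Liang et al. asked whether a smaller idle power improves the CR in their setting; in the worst case over multi-state systems it does not. We also show that their bound of $3$ can fail once a single standby state is added, even with randomization (Corollary 9).

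The results rest on three ideas.

1. An adversary can force two machines awake at negligible cost to itself. Both must then find their way back to deep sleep.
2. A machine that moves to a deeper state can wake on the way and clear all waiting jobs. If the two machines take turns doing so, the ratio is $27/4$ rather than $2\cdot4$.
3. In the randomized case the idle periods depend on the random choice, so they cannot be analyzed one at a time. We bound them all through one concave function of the input.

Finally, we remove the promise on the input, allowing unlimited machines and migration. For every system of states, we obtain a CR within a constant factor of that of online machine minimization (Theorem 10). Bidlingmaier [5] recently proved such a reduction for one sleep state. His algorithm is built around the single break-even time, whereas ours must handle all time scales together.

**Other Studies.** Irani, Shukla and Gupta studied several sleep states without deadlines [12], and deadlines with speed scaling and one sleep state [13]. We use several known ideas. Geometric budgets come from [1, 4, 10], and their random shift from [9, 15]. Giving old jobs to one machine and new jobs to the other is from [6]. Blocking a postponed job by an urgent one is from [6, 14]. The states in our lower bound are those with which Meng [16] embeds online bidding [9]; similar ones appear in [2]. The constant $27/4$ also arises, through a similar recurrence, in searching three rays [3].

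## 2 Upper Bound

A *system* has states $0,1,\dots,k$ with power rates $1=\kappa_0>\kappa_1>\dots>\kappa_k=0$. State $0$ is ON and state $k$ is OFF. Only an ON machine can execute a job, and it then uses power $\psi\ge1$ instead of $1$.

Moving from state $i$ to state $i'$ is instantaneous and costs $E_{ii'}\ge0$. Since moves can be chained, we may assume the triangle inequality. Let $\beta_i=E_{0i}+E_{i0}$, where $\beta_0=0$ and $\beta_i>0$ for $i\ge1$. Every machine starts and ends OFF. Inputs are finite, and schedules have finitely many preemptions and moves. We write ALG and OPT for the online and offline schedulers and for their energy, and $P=\sum_jc_j$.

The cheapest way through an idle period of known length $x$ costs
$$f(x)=\min_i(\beta_i+\kappa_ix),\qquad f(\infty)=\beta_k .$$
The *gaps* of a machine are the maximal open intervals without work after its first busy moment. The last gap is unbounded, and we charge the first wake-up to it. If OPT's gap lengths are denoted by $\lambda$, then
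$$\mathrm{OPT}\ge G+\psi P,\qquad\text{where } G=\sum_\lambda f(\lambda).\tag{1}$$

**Naps.** Each algorithm has a parameter $\gamma\in(0,1)$. Put $g(x)=\min\{f(x),\gamma x\}$. This function is concave and piecewise linear, and it increases strictly from $0$ until it reaches $\beta_k$. There is a $\tau>0$ such that $g(x)=\gamma x$ for $x\le\tau$ and $g(x)=f(x)$ for $x\ge\tau$. We rescale time and energy by a common factor so that $\tau=1/\gamma$, that is, $g(\tau)=1$.

For a *budget* $b\ge1$, define $T(b)$ by $g(T(b))=b$ if $b<\beta_k$, and let $T(b)=\infty$ otherwise. A *nap of budget $b$* takes a machine from ON to a state attaining $f(T(b))$, which is OFF if $T(b)=\infty$. The round trip, together with up to $T(b)$ time units in that state, costs at most $b$.

Both algorithms follow Table 1. We say that a set of released jobs *can start at $t$* if one machine that begins at time $t$ can finish them all on time. Arrivals are handled one by one, before any other event at the same moment.

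**Table 1: The common scheme.**

> The run begins with a waiting period in which both machines are OFF and no nap is running.
>
> 1. **Waiting period.** Arriving jobs join a queue $Q$. The period ends, and a session begins, at the first time $t$ when one of the following happens.
>    - (a) A job $j$ arrives and $Q\cup\{j\}$ cannot start at $t$. Leave $j$ out of $Q$ and raise an *alarm*.
>    - (b) $Q$ can start at $t$ but no later. Raise an alarm.
>    - (c) A nap expires. Its machine wakes.
> 2. **Session.** The *leader* is the machine whose nap expired, or $M_1$ if both or neither did. It takes all of $Q$. Each machine runs its jobs by EDF.
>    - (a) Before an alarm, an arriving job goes to the leader if the leader can still meet all its deadlines. Otherwise raise an alarm.
>    - (b) An alarm ends all naps and turns both machines ON. The job that caused it, if any, and all later arrivals of the session go to the other machine.
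>    - (c) The session ends when all released jobs are finished. After an alarm, go to 3. Otherwise each machine that woke begins its next nap; go to 1.
> 3. **Opening of a new round.** Let $s$ be the current time. Both machines stay ON, and $M_1$ runs arriving jobs by EDF without delay. At the first moment at or after a time $t^*$ when all released jobs are finished, both machines begin the first naps of the round; go to 1.

A session may have length zero. A *round* lasts from the start of one opening to the start of the next, and the last round lasts forever. The two algorithms differ in $t^*$ and in their naps.

**Algorithm $\mathcal D$.** Let $\gamma=2/3$, $t^*=s+1$ and $b_j=(3/2)^{j-1}$. In each round, $M_1$ takes naps of budgets $b_1,b_3,\dots$ and $M_2$ takes naps of budgets $b_2,b_4,\dots$. Nap $j$ expires when the waiting periods of the round reach total length $T(b_j)$.

**Algorithm $\mathcal R$.** Let $\gamma=1-1/e$. Draw $\theta$ uniformly from $(0,1)$, once for the whole run, and put $w=\theta\tau$ and $b_j=e^{j-1+\theta}$. In each round, both machines take naps of budgets $b_1,b_2,\dots$ together. Nap $j$ expires after time $T(b_j)$.

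To define $t^*$ for $\mathcal R$, call an interval $(u,t)$ *free* if the jobs released in it can start at $t$. Then $t^*$ is the first $t\ge s+w$ for which $(t-w,t)$ is free. This can be recognized online. The condition holds for all large $t$ and is preserved under decreasing limits, so a first such time exists.

## 3 Analysis of the Algorithms

We use two facts about free intervals. Every subinterval of a free interval is free. Also, every open interval in which OPT does no work is free, because OPT finishes the jobs released there afterwards.

**Lemma 2.** *The scheme meets all deadlines without migration. If a waiting period $(\sigma,t)$ is followed by a session ending at $\sigma'$, then $(\sigma,t)$ is free. If that session has an alarm, then $(\sigma,\sigma')$ is not free.*

*Proof.* Rules 1(a) and 1(b) ensure that $Q$ can start at $t$, so $(\sigma,t)$ is free. Rule 2(a) keeps the leader feasible. The other machine receives a subset of the input, each job on arrival, so it is feasible by Lemma 1. The same holds for $M_1$ in an opening. No job changes machine.

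Suppose there is an alarm, so that $\sigma'>t$. Under 1(a) or 1(b), the jobs released in $(\sigma,t]$ cannot start after $t$.

Under 2(a), consider the jobs given to the leader in this session together with the rejected job $j$. If one machine beginning at $t$ could finish them, then EDF would. Until $j$ arrives, that EDF schedule is the leader's schedule, so $j$ would have been accepted.

In each case, some jobs released in $(\sigma,\sigma')$ cannot start at $\sigma'$. ∎

Each session with an alarm finishes a job, so the number $R$ of rounds is finite. Let round $r$ begin at $s_r$, let $t_r^*$ be its value of $t^*$, and let its last waiting period begin at $\sigma_r\ge t_r^*$. Put $\sigma_0=-\infty$. By Lemma 2,
$$(\sigma_{r-1},s_r)\ \text{is not free, for } r=1,\dots,R.\tag{2}$$

At least one machine is busy during a session, and also during the part of an opening after $t^*$. The total time with a busy machine is at most $P$, so the two machines draw at most $\psi P+P$ energy during it. Budgets pay for all moves and all waiting periods. In particular, a machine never returns from its last nap, and the unused return pays for its first wake-up. Hence
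$$\mathrm{ALG}\le2\psi P+2\sum_r(t_r^*-s_r)+\text{(budgets of all naps begun by the two machines)}.\tag{3}$$

**Theorem 3.** *For every system and every input that fits on one machine, $\mathcal D$ uses at most $\frac{27}{4}\mathrm{OPT}$ energy.*

*Proof.* Suppose round $r$ has $v\ge0$ sessions without an alarm. They follow the expiry of naps $1,\dots,v$, so the naps begun are $1,\dots,v+2$. The round contributes to (3)
$$2+\sum_{j=1}^{v+2}(3/2)^{j-1}=\frac{27}{4}\,(3/2)^{v-1}.$$
If $v\ge1$, then $\sigma_r-s_r\ge T(b_v)$. If $v=0$, then $\sigma_r-s_r\ge1$ and $g(1)=2/3$. In both cases $g(\sigma_r-s_r)\ge(3/2)^{v-1}$. Therefore
$$\mathrm{ALG}\le2\psi P+\frac{27}{4}\sum_rg(\sigma_r-s_r).\tag{4}$$

By (2), OPT is busy at some $p_r\in(\sigma_{r-1},s_r)$. Put $p_{R+1}=\infty$. The intervals $(p_r,p_{r+1})$ are disjoint. Each contains $[s_r,\sigma_r]$ and consists of busy time and whole gaps of OPT. Since $g$ is nondecreasing and subadditive,
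$$\sum_rg(\sigma_r-s_r)\le G+\tfrac23P.$$
Thus $\mathrm{ALG}\le\frac{27}{4}G+\frac{13}{2}\psi P$, and (1) completes the proof. ∎

**Theorem 4.** *For every system and every input that fits on one machine, $\mathcal R$ uses at most $2e\cdot\mathrm{OPT}$ energy in expectation.*

*Proof.* The rounds depend on $\theta$, but $s_1$ does not. Consider a finite family of free subintervals of $(s_1,\infty)$. Its *cost at price $x$* is $x$ times the number of members, plus the length of the part of $(s_1,\infty)$ that it leaves uncovered. Let $C(x)$ be the infimum of this cost over all families.

As an infimum of nondecreasing affine functions, $C$ is concave and nondecreasing. An interval without arrivals is free, so $0\le C(x)\le(n+1)x$ for an input of $n$ jobs. Hence $C(x)=\int_0^xN(y)\,dy$, where $N$ is the left derivative of $C$.

Call intervals *separated* if a non-free interval lies between any two of them. A free interval meets at most one of them.

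**Lemma 5.** *Let $x>0$.*

1. *If $(s_1,\infty)$ contains $h$ separated free intervals of length $x$, then $h\le N(x)$.*
2. *If a measurable set $S\subseteq(s_1,\infty)$ meets every free interval in measure at most $x$, then $|S|\le C(x)$.*
3. *$\int_0^\infty N\,dg\le G+\gamma P$.*

*Proof.* (1) Take any family, and add each of the $h$ intervals that meets none of its members. This does not increase the cost at price $x$. Now each of the $h$ intervals meets a member, and no member meets two of them. So there are at least $h$ members, and lowering the price to $y<x$ saves at least $h(x-y)$. Thus $C(x)\ge C(y)+h(x-y)$, which gives $N(x)\ge h$.

(2) Each member of a family covers at most $x$ of $S$. The rest of $S$ is paid for as uncovered length.

(3) OPT is busy before $s_1$, by (2). Its gaps longer than $B$, restricted to $(s_1,\infty)$, form a family, so
$$C(B)\le P+\sum_\lambda\min\{\lambda,B\}.$$
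Write $g(x)=\sum_l\mu_l\min\{x,B_l\}$, where the $B_l$ are the breakpoints of $g$, $\mu_l>0$ and $\sum_l\mu_l=\gamma$. Then
$$\int_0^\infty N\,dg=\sum_l\mu_lC(B_l)\le\gamma P+\sum_\lambda g(\lambda)\le\gamma P+G.\qquad∎$$

Fix $\theta$. By (2), the intervals $(s_r,t_r^*)$ are separated. A free interval meets one of them in length at most $w$, since otherwise $t_r^*$ would have come earlier. Also, each of them ends with a free interval of length $w$. Lemma 5 gives
$$\sum_r(t_r^*-s_r)\le C(w),\qquad R\le N(w).$$

Suppose a round begins nap $j+1$, where $j\ge1$. Then $b_j<\beta_k$, and the round's $j$th waiting period is a free interval of length $T(b_j)$ that ends by $\sigma_r$. Such intervals from different rounds are separated, so at most $N(T(b_j))$ rounds begin nap $j+1$. Now (3) gives
$$\mathrm{ALG}\le2\psi P+2\Big(C(w)+e^\theta N(w)\Big)+2e\sum_{j:\,b_j<\beta_k}b_jN(T(b_j)).$$

We average over $\theta$. Since $w$ is uniform on $(0,\tau)$ and $1/\tau=\gamma$,
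$$\mathbb E\big[C(w)+e^\theta N(w)\big]=\int_0^\tau\Big(1-\frac x\tau+\gamma e^{x/\tau}\Big)N(x)\,dx\le e\int_0^\tau N\,dg.$$
For the inequality, the bracket is convex in $x$. Its endpoint values are $2-1/e$ and $e-1$, and both are at most $e\gamma=e-1$.

Next, $db_j=b_j\,d\theta$, and the ranges of the $b_j$ partition $(1,\infty)$ up to endpoints. So
$$\mathbb E\sum_{j:\,b_j<\beta_k}b_jN(T(b_j))=\int_1^{\beta_k}N(T(b))\,db=\int_\tau^\infty N\,dg.$$
By Lemma 5(3) and (1),
$$\mathbb E[\mathrm{ALG}]\le2\psi P+2eG+2(e-1)P\le2e\cdot\mathrm{OPT}.\qquad∎$$

## 4 Lower Bound

In this section ALG may use any number of machines, migrate jobs, and have an additive constant in its guarantee. All inputs fit on one machine.

**Theorem 6.** *For every $\psi\ge1$ and $\varepsilon>0$, there is a system on which no deterministic algorithm is $(27/4-\varepsilon)$-competitive. There is also one on which no randomized algorithm is $(2e-\varepsilon)$-competitive against an oblivious adversary.*

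*Proof.* The adversary repeats a *stage*, made of a *burst* and a *pause*. The burst offers many tiny jobs that are expensive to serve promptly and dangerous to postpone. It leaves ALG with either a large bill or two machines awake. In the pause, those machines must guess how deeply to sleep.

Take an integer $H\ge2$ and an even integer $L\ge2$, to be chosen large in this order. Put
$$\Lambda=L^2,\qquad K=H\Lambda,\qquad\Gamma=K^2.$$
The states are $0,\dots,K$, with $\kappa_i=\Gamma^{-i}$ for $i<K$ and $\kappa_K=0$. Entering state $i$ from a state of smaller index costs $i$. Moving to a smaller index is free.

A burst beginning at $t_1$ is defined as follows. Let $p=1/(7K+1)$, and draw $J\ge1$ with $\Pr[J=j]=(1-p)^{j-1}p$. Put $t_j=t_1+2(j-1)$. Release the *probes* $(t_j,\ t_j+L,\ 1/L)$ for $j=1,\dots,J$, followed by the job $(t_J+1,\ t_J+L,\ L-1)$. The burst ends at $t_J+L$. Call probe $j$ *prompt* if some machine of ALG is ON at some time in $[t_j,t_j+1)$.

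**Lemma 7.** *Fix a deterministic ALG and the earlier stages.*

1. *One offline machine, starting and ending ON, can serve the burst with expected energy at most $30\psi HL$.*
2. *ALG's expected energy in $[t_1,t_J)$ is at least $7K\Pr[\text{probe }J\text{ is prompt}]$.*
3. *If probe $J$ is not prompt, two machines of ALG are busy at some time $t^\circ\in[t_J+1,t_J+L)$.*

*Proof.* (1) Execute all waiting probes at $t_j$ whenever $L/2$ divides $j$, and also at $t_J$. A batch at $t_j$ has total size at most $1/2$ and deadlines at least $t_j+2$, so this is feasible. Stay ON from $t_J$ onward, and spend all earlier idle time in state $1$. The energy is at most
$$\psi\Big(\tfrac32(2J/L+1)+2J/\Gamma+L\Big).$$
Since $\mathbb E J\le8K$, its mean is at most $30\psi HL$.

(2) If probe $j$ is prompt, ALG spends at least $1$ in $[t_j,t_j+2)$, because the machine either stays ON or pays to leave state $0$. The input before $t_j+1$ is the same for all $J\ge j$. So on this event, the promptness of probe $j$ is a fixed bit $\pi_j$. The expected energy is therefore at least
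$$\sum_j\pi_j\Pr[J>j]=7K\sum_j\pi_j\Pr[J=j].$$

(3) Work $L-1+1/L$ must be done in an interval of length $L-1$. ∎

The burst is followed by a pause of length $\Gamma^i$ without arrivals, for an integer $i\in(\Lambda,K]$ chosen below. OPT pays at most $i+1$ for the pause by using state $i$.

For a set $X\subseteq\{1,\dots,K\}$ containing $K$, let $\mathrm{bid}_X(i)$ be the sum of its elements up to and including the first one that is at least $i$. Note that $\mathrm{bid}_X(i)\le\Gamma$.

Suppose probe $J$ is not prompt, and let ALG run with no jobs after the burst. Follow one of the two machines of Lemma 7(3). Let $X$ consist of $K$ and of each state that, when entered, has a larger index than all states this machine has visited since $t^\circ$.

If the machine reaches index at least $i$ before the pause ends, it has paid $\mathrm{bid}_X(i)$ for moves. Otherwise it draws at least $\Gamma^{-(i-1)}\Gamma^i=\Gamma$ during the pause. Either way it pays at least $\mathrm{bid}_X(i)$. Define $Y$ in the same way for the other machine. Neither set depends on $i$.

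These costs arise after $t_J$. Together with Lemma 7(2), they show that ALG's expected energy in the stage is at least $\mathbb E Z$, where
$$Z=\begin{cases}7K&\text{if probe $J$ is prompt,}\\ \mathrm{bid}_X(i)+\mathrm{bid}_Y(i)&\text{otherwise.}\end{cases}\tag{5}$$

**Lemma 8.**

1. *Let $1<r<27/4$, and let $H$ be large enough in terms of $r$ alone. For all $X,Y$, some integer $i\in(\Lambda,K]$ satisfies $\mathrm{bid}_X(i)+\mathrm{bid}_Y(i)\ge r(i-1)$.*
2. *There is a distribution on the integers $i\in(\Lambda,K]$ with $\mathbb E\,i\le\Lambda(1+\ln H)+1$ and $\mathbb E\,\mathrm{bid}_X(i)\ge e\Lambda\ln H$ for every $X$.*

*Proof.* (1) Suppose there is no such $i$. List the elements of $X$ and $Y$ above $\Lambda$, with multiplicity, as $z_1\le\dots\le z_n$. Exactly the last two equal $K$. Put $z_0=\Lambda$ and $S_j=z_1+\dots+z_j$.

For $0\le j\le n-2$, take $i=z_j+1$. The two bids include $z_1,\dots,z_j$ and two further entries of the list. Hence
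$$S_{j+2}\le rz_j.\tag{6}$$
In particular $z_{j+1}\le rz_j$, so $H\le r^{n-1}$. It remains to bound $n$ in terms of $r$, and we may assume $n\ge4$.

Put $q_j=S_j/S_{j-1}>1$ for $j\ge2$. The maximum of $(q-1)/q^3$ over $q>1$ is $4/27$. So for $2\le j\le n-2$, dividing (6) by $S_j$ gives
$$q_{j+1}q_{j+2}\le r\Big(1-\frac1{q_j}\Big)\le\frac{4r}{27}\,q_j^2 .$$
Thus $\Phi_j=q_j^2q_{j+1}$ satisfies $\Phi_{j+1}\le(4r/27)\Phi_j$. Also $\Phi_2\le(S_3/S_1)^2\le r^2$ by (6). Therefore
$$1\le\Phi_{n-1}\le r^2(4r/27)^{n-3}.$$
This bounds $n$, a contradiction for large $H$.

(2) This is the lower bound for randomized bidding [9]; we include a short proof. Let $\Pr[i>z]=\Lambda/z$ for integers $\Lambda\le z<K$. Summing the tail probabilities gives the bound on $\mathbb E\,i$. Let $x_1<\dots<x_n=K$ be the elements of $X$ above $\Lambda$, and put $x_0=\Lambda$. The element $x_j$ is paid whenever $i>x_{j-1}$. Using $q\ge e\ln q$,
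$$\mathbb E\,\mathrm{bid}_X(i)\ge\Lambda\sum_j\frac{x_j}{x_{j-1}}\ge e\Lambda\ln H.\qquad∎$$

*Deterministic algorithms.* After each burst, choose $i=K$ if probe $J$ was prompt, and otherwise choose $i$ by Lemma 8(1). Then $Z\ge r(i-1)$ always. Since $i-1\ge L^2$, the expected offline cost of the stage is at most
$$\mathbb E\,i+1+30\psi HL\le(1+31\psi H/L)\,\mathbb E[i-1].$$
Both estimates hold conditionally on all earlier stages. Repeating the stage makes OPT's final shutdown and any additive constant negligible. A guarantee that holds on every input also holds in expectation, so the CR is at least $r/(1+31\psi H/L)$. Choose $r$ close to $27/4$, then $H$, and then $L$.

*Randomized algorithms.* Draw every $i$ independently by Lemma 8(2). The input distribution now does not depend on ALG, so we may fix ALG's random choices. Since $7K\ge2e\Lambda\ln H$, (5) gives $\mathbb EZ\ge2e\Lambda\ln H$. Repeating the stage shows that the CR is at least
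$$\frac{2eL^2\ln H}{L^2(1+\ln H)+2+30\psi HL}.$$
Choosing $H$ and then $L$ large brings this arbitrarily close to $2e$. ∎

The burst needs only one light sleep state, so it also applies to very simple systems.

**Corollary 9.** *For every $\psi\ge1$ and $\varepsilon>0$, there is a system with three states, in which powering down is free, on which no randomized algorithm is $\big(\frac{2e}{e-1}-\varepsilon\big)$-competitive. Here $\frac{2e}{e-1}>3.16$.*

*Proof.* Put $H=1$, and define $\Lambda,K,\Gamma$ as above. Use the rates $1,1/\Gamma,0$, and let $E_{10}=1$, $E_{21}=\Lambda-1$ and $E_{20}=\Lambda$. Machines start and end OFF, so we may charge these amounts on the way down instead. Lemma 7 then holds with the same proof.

Let the pause have length $x\Lambda\Gamma$, where $x$ is exponential with mean $1$. Consider a machine that is ON at $t^\circ$ and would first reach OFF when the pause has lasted $y\Lambda\Gamma$. Here $y\in[0,\infty]$, with $y=0$ if it gets there earlier. Its expected cost is at least
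$$\Lambda\big(\mathbb E\min\{x,y\}+\Pr[x>y]\big)=\Lambda.$$
As in (5), ALG pays at least $2\Lambda$ per stage in expectation. OPT pays at most $\Lambda(1-1/e)+1+30\psi L$. Let $L$ grow. ∎

## 5 Arbitrary Inputs

We now drop the promise on the input. Both ALG and OPT have unlimited identical machines and may migrate jobs. A job runs on at most one machine at a time. Let $m$ be the least number of machines on which the input fits.

**Theorem 10.** *Let $\rho\ge1$ be nondecreasing. Suppose a deterministic online algorithm, given $q$, schedules every input that fits on $q$ machines using at most $\rho(q)q$ machines. Then, with unlimited machines and migration, every system has a deterministic $O(\rho(2m))$-competitive algorithm for energy. It need not know $m$, and the hidden constant is absolute.*

Im, Moseley, Pruhs and Stein [11] give such a machine-minimization algorithm with $\rho(q)=O(1+\log\log(2+q))$.

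*Proof.* Assign each arriving job to the lowest *level* $\ell\ge0$ whose jobs, including the new one, fit on $2^\ell$ machines. Every nonempty level has $2^\ell<2m$. Write $\rho=\rho(2m)$.

Run $\mathcal D$ on level $0$, with two machines of its own. Schedule each higher level by a separate copy of the given algorithm. If these copies run $x(t)$ jobs in total at time $t$, place them on machines $1,\dots,x(t)$.

In each gap, such a machine stays ON for one time unit and then takes naps of budgets $b=1,2,4,\dots$, each for time $T(b)$, with $\gamma=2/3$. A gap of length $\lambda\le1$ costs $\lambda$. A longer gap in which $v$ naps expire costs at most $2^{v+1}$. In both cases the cost is at most $4g(\lambda)\le4f(\lambda)$.

Let $y(t)$ be the number of busy machines of OPT. For $B>0$ put
$$D_B(y)=\int\max_{t-B\le u\le t}y(u)\,dt,$$
so that $D_B(y)\ge P$. Write $f(\lambda)=\sum_l\nu_l\min\{\lambda,B_l\}$ with $\nu_l>0$ and $\sum_l\nu_l=1$. A machine with busy set $S$ and gap lengths $\lambda$ satisfies $|S+[0,B]|=|S|+\sum_\lambda\min\{\lambda,B\}$. Summing over machines gives
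$$\mathrm{OPT}\ge\sum_l\nu_lD_{B_l}(y).$$
It also shows that the higher levels cost at most $\psi P+4\sum_l\nu_lD_{B_l}(x)$. By (4) and $\mathrm{OPT}\ge\psi P$, it suffices to prove, for every $B$,
$$\sum_r\min\{\sigma_r-s_r,B\}\le2D_B(y)\qquad\text{and}\qquad D_B(x)=O(\rho)\,D_B(y).\tag{7}$$

*Level $0$.* Let $P_r$ be the total size of the level-$0$ jobs released in $(\sigma_{r-1},s_r)$. By (2), one of them has its deadline before $s_r+P_r$. So OPT is busy at some $p\in(\sigma_{r-1},s_r+P_r)$. The interval $[p,p+B]$ covers at least $\min\{\sigma_r-s_r,B\}-P_r$ of $(\sigma_{r-1},\sigma_r)$. Summing over $r$ proves the first part of (7).

*Higher levels.* Cut time into blocks $I$ of length $B$. Then
$$D_B(x)\le2B\sum_I\max_Ix,\qquad B\sum_I\max_Iy\le2D_B(y).$$
Call a job *long* if its window $[a_j,d_j]$ has length at least $B$, and *tight* if $c_j$ exceeds half that length. The window of a long tight job meets at most $6c_j/B$ blocks. These jobs therefore contribute at most $6P/B$ to $\sum_I\max_Ix$.

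For $\ell\ge1$, mark the pair $(\ell,I)$ if the window of some other job of level $\ell$ meets $I$. Give the pair weight $q=2^{\ell-1}$. Level $\ell$ runs at most $2\rho q$ jobs at once, so it remains to bound the total marked weight by $O(D_B(y)/B)$.

Fix a schedule of level $\ell-1$ on $q$ machines, and let $u(t)$ be its number of busy machines. No job of level $\ell$ fits on $q$ machines together with level $\ell-1$.

**Case A: the marking job is long and not tight.** Then $u=q$ on at least half of its window, since otherwise the job would fit into the idle time. Let $U$ be the union of all such windows of level $\ell$. Some subfamily covers $U$ with overlap at most two, so $q|U|\le4\int u$. The set $U$ meets at most $3|U|/B$ blocks. Over all levels, these pairs have weight at most $12P/B$.

**Case B: the marking job $j$ is not long.** Let $I^+$ be the five blocks centred on $I$. We claim that
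$$q\le4\max_{I^+}y\qquad\text{or}\qquad qB\le4\int_{I^+}u.\tag{8}$$
Suppose both fail. OPT runs $j$ inside $I^+$, so $q>4$ and $q/4$ is an integer. Let $z$ maximize and $z'$ minimize the function $t\mapsto\int^t(u-q/4)$ on the closure of $I^+$. Since $\int_{I^+}u<qB/4$, the point $z$ lies in the first block and $z'$ in the last. Thus $[z,z']$ contains the window of $j$. By the choice of $z$ and $z'$, the average of $u$ is at most $q/4$ on every prefix and every suffix of $[z,z']$.

We reschedule the work done in $[z,z']$ in three groups. We use the flow criterion (see [7]): jobs with windows $W$ and sizes $c$ fit on $q'$ machines if and only if $\sum\max\{0,c-|W\setminus S|\}\le q'|S|$ for every finite union $S$ of intervals.

- Pieces of jobs released before $z$ have the common release time $z$. For given $|S|$, the sum in the criterion is largest when $S$ is a prefix. There it is at most $\int_Su\le q|S|/4$. So these pieces fit on $q/4$ machines.
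- Pieces of the remaining jobs with deadlines after $z'$ fit on $q/4$ machines, by symmetry.
- Jobs with windows inside $[z,z']$, together with $j$, fit on $q/4$ machines by copying OPT.

Hence $j$ fits together with level $\ell-1$, a contradiction. This proves (8).

For a fixed block, the weights satisfying the first alternative of (8) are distinct powers of two, so they sum to at most $8\max_{I^+}y$. Over all blocks this is at most $80D_B(y)/B$. The second alternative accounts for total weight at most $20P/B$. This proves (7) and the theorem. ∎

## 6 Concluding Remarks

The constants $27/4$ and $2e$ are suprema over systems, and our lower bounds approach them as the number of states grows. They do not improve the bounds of [14] for one sleep state, and they leave open the optimal ratio for a fixed number of sleep states.

Another natural class consists of systems in which powering down is free. There our results place the worst-case randomized dual-machine ratio between $2e/(e-1)$ and $2e$. Waking on the way to a deeper state is a real expense in such systems, so closing this gap may need a different rule for clearing the waiting jobs.
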